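# A Scaling Law for the Number of Gaussian Mixture Components Selected by a Capacity-Achieving Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior which maximizes the mutual information between parameters and data is expected to discard the parameters that the data cannot resolve. We prove this, with the exact constant, for a model with infinitely many parameters: all mixtures of unit-variance Gaussians with means in a fixed bounded interval, sampled $m$ times. Every mixture in the support of an optimal prior has at most $(\frac12+o(1))\log m/\log\log m$ components, and almost all of the weight lies on mixtures with asymptotically this many. In fixed dimension $d$ the typical number is of order $(\log m/\log\log m)^d$. If the data come from a finite mixture in the model, the posterior converges at the parametric rate, and its expected number of components stays bounded. We also show that in any model with independent samples, a flat face used by an optimal prior has dimension at most twice the variance of the information density.

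## 1 Introduction

An experiment repeated $m$ times is a noisy channel from parameters $\theta\in\Theta$ to data $X^m$. Call a prior $p_\star$ *optimal* if it maximizes $I(X^m;\Theta)$, and write $I$ for the maximum, which is the capacity.

Abbott and Machta [1] studied such priors along a well-measured direction, and predicted that the number of atoms $K$ obeys $I\sim\frac34\log K$. Their motivation was a broader proposal, made with Mattingly and Transtrum [2], that maximizing information performs model selection. The prior should lie on boundaries of $\Theta$ which describe simpler models, keeping one parameter for each direction that the data can resolve.

Here we prove this proposal for a standard nonparametric model. Fix a compact convex set $B\subset\mathbb R^d$ with nonempty interior, and let $\varphi$ be the standard normal density. The parameter is an arbitrary probability measure $G$ on $B$, and the data are $m$ independent samples from

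$$f_G(x)=\int\varphi(x-z)\,dG(z).\tag{1}$$

Let $N(G)\le\infty$ be the number of points in the support of $G$, that is, the number of components. The optimization makes no reference to $N$. Nevertheless, for $d=1$, a mixture drawn from $p_\star$ satisfies

$$N\sim\frac r2,\qquad I\sim N^2\log N,\qquad\text{where } r=\frac{\log m}{\log\log m},\tag{2}$$

in probability as $m\to\infty$. The data resolve about $r$ moments of $G$, and a mixture of $N$ components has $2N-1$ parameters. So (2) says that these two numbers agree to leading order.

**Theorem 1.** *Fix $d$, $B$ and $0<\epsilon<1$. There is $c_\epsilon>0$ such that, for all large $m$, every optimal prior for (1) has the following properties.*

*(a) Every $G$ in its support has $N(G)\le(1+\epsilon)\,r^d/d!$. If $d=1$, then $N(G)\le(1+\epsilon)\,r/2$.*

*(b) The mixtures with $N(G)\le(1-\epsilon)\,r^d/(d+1)!$ have total weight at most $e^{-c_\epsilon I}$.*

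*Moreover, $I\sim r^d\log m\,/\,(2(d+1)!)$.*

Part (a) also holds for the posterior $\Pi$, whatever the data. When the truth is simple, the posterior is simpler still. Write $h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$ for the squared Hellinger distance.

**Theorem 2.** *Let the data be drawn from $f_{G_0}$, with $G_0$ a probability measure on $B$, and let $\Pi$ be the posterior under any optimal prior for (1).*

*(a) If $N(G_0)\le N_0<\infty$, there is a constant $c=c(N_0,B)$ such that, for all $m$ and $n$,*

$$\mathbb E\,\Pi(N>n)\le c\,e^{-\sqrt n/c},\qquad \mathbb E\int h^2(f_G,f_{G_0})\,d\Pi(G)\le \frac cm .$$

*(b) If $G_0$ is fixed and is at least a positive multiple of Lebesgue measure on some cube, then $\mathbb E\,\Pi\big(N\le(1-\epsilon)(r/2)^d/d!\big)\to0$ for every $\epsilon>0$. For $d=1$ the posterior therefore obeys (2).*

The preference for low dimension has a general cause. Take any family of densities $f_\theta$ which has an optimal prior and $I<\infty$. Let $P_\theta$ be the joint density of $m$ independent samples, and let $Q=\int P_\theta\,dp_\star$. The optimality condition [14] is

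$$D(P_\theta\|Q)\le I\quad\text{for all }\theta,\qquad\text{with equality for }p_\star\text{-almost all }\theta.\tag{3}$$

Call $\theta$ *selected* if equality holds. Define the information density and its variance by

$$\imath_\theta=\log(P_\theta/Q),\qquad V(\theta)=\operatorname{Var}_\theta\,\imath_\theta .$$

The average of $V$ is the quantity that defines channel dispersion in coding theory [22].

A *flat face at $\theta$* is a finite-dimensional space $T\subset L^2(f_\theta)$ of bounded, mean-zero functions, such that $f_\theta(1+u)$ belongs to the model for all small $u\in T$.

**Theorem 3.** *In any such model, and for every $m$, a flat face at a selected point $\theta$ with $V(\theta)<\infty$ has*

$$\dim T\le2\,(1-1/m)\,V(\theta).$$

Section 3 proves Theorems 3 and 1. Section 4 proves Theorem 2, and then treats other mixture kernels and models with Gaussian noise. Appendix A proves a known comparison of divergences that we need.

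## 2 Prior Work

Bernardo [4] proposed choosing a prior by maximizing information, and Smith [5] showed that the maximizer for a bounded Gaussian channel is discrete. The count of its atoms has recently been studied rigorously. A lower bound with the exponent predicted in [1] is proved in [6]; see also [7, 8]. These results concern one parameter. Our question is which submodels the prior uses when there are infinitely many parameters, so $N$ counts the components within one model, whereas $K$ counts models.

Numerical evidence for model selection was given in [2, 3], for sums of exponentials and enzyme kinetics. We know of no earlier theorem which determines the selected dimension in a nonparametric model.

The closest rigorous results concern the nonparametric maximum likelihood estimator. Polyanskiy and Wu [9] showed that it has $O(\log m)$ components for subgaussian mixtures on the line, and called this self-regularization. Han, Shen and Wu [10] prove a bound $O(r^d)$ in probability in every dimension, together with an adaptation theorem for finite mixtures. Jiang [11] obtains a polylogarithmic bound for a randomly reweighted estimator.

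Those results locate a single estimate, and do not constrain the optimal prior. Theorem 1 bounds every point in the support of that prior. It also has a lower bound of the same order, and in one dimension it identifies the constant. Bayesian control of the number of components is usually obtained by putting an explicit prior on that number [12, 13]. Here there is none.

Several of our tools are borrowed:

- The upper bound on the weight of a ball follows the argument of Merhav and Feder [15].
- The decomposition into shells is standard in the theory of posterior convergence [16], and we use it in the square-root form of Walker [17]. That theory assumes a lower bound on prior weight, which we instead deduce from (3).
- The link between capacity and covering numbers is developed in [18].
- Moment coordinates for Gaussian mixtures are used in [20], and counting the zeros of a first variation is central to [9].
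- The proof of Theorem 3 applies a second-order variance bound of the kind introduced by Bhattacharyya [21].

## 3 Derivation

By (3), a selected point maximizes $D(P_\theta\|Q)$ over the model. This function curves upwards along directions that the data cannot resolve, so the model must end in those directions. We begin with this observation in general, and then make it quantitative for (1).

### Flat faces

Let $\theta$ be selected, and let $u\in T$ have unit norm. At the density $f_\theta(1+tu)$, the divergence in (3) equals

$$m\,D\big(f_\theta(1+tu)\,\|\,f_\theta\big)+\mathbb E_\theta\Big[\imath_\theta\prod_{i=1}^m\big(1+tu(X_i)\big)\Big].$$

This has a maximum at $t=0$, so its coefficient of $t^2$ satisfies

$$\frac m2+\sum_{i<j}\mathbb E_\theta\big[\imath_\theta\,u(X_i)u(X_j)\big]\le0 .$$

Sum over an orthonormal basis $u_1,\dots,u_k$ of $T$. The statistic $\sum_a\sum_{i<j}u_a(X_i)u_a(X_j)$ has mean zero and variance $k\binom m2$. By Cauchy–Schwarz, $(mk/2)^2\le k\binom m2V(\theta)$. This proves Theorem 3. ∎

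For a mixture, the weights supply a flat face. If $N(G)\ge k+1$, partition $B$ into $k+1$ sets of positive $G$-measure, and rescale $G$ on each while keeping total mass one. The relative changes in $f_G$ are bounded. They span $k$ dimensions, because $f_G$ determines $G$. Hence

$$N(G)\le1+2V(G)\qquad\text{for selected }G.\tag{4}$$

### Local weight

We next show that $p_\star$ gives weight roughly $e^{-I}$ to each distinguishable region. The model is still general, but we assume that for some $\Gamma\ge1$,

$$\chi^2(f_\theta\|f_{\theta'})\le\Gamma\,h^2(f_\theta,f_{\theta'})\qquad\text{for all }\theta,\theta'.\tag{5}$$

Measure distance by $\rho(\theta,\theta')=\sqrt m\,h(f_\theta,f_{\theta'})$, and write $U(\theta,t)$ for closed balls in $\Theta$. Then

$$D(P_\theta\|P_{\theta'})\le\log\int P_\theta^2/P_{\theta'}\le\Gamma\rho(\theta,\theta')^2.\tag{6}$$

Call $t_0\ge4$ *admissible at $\theta$* if, for every $t\ge t_0$, the ball $U(\theta,2t)$ is covered by at most $e^{t^2/16}$ balls of radius $t/(8\sqrt\Gamma)$.

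**Proposition 4.** *Assume (5). Every ball of radius $s$ has $p_\star$-weight at most $e^{\Gamma s^2-I}$. If $t_0$ is admissible at a point $\theta$, selected or not, and $t\ge t_0$, then:*

*(i) $p_\star(U(\theta,t_0))\ge e^{-I}/4$;*

*(ii) $\mathbb E_\theta\,\Pi\{\theta':\rho(\theta,\theta')>t\}\le3\exp(\Gamma t_0^2/3-t^2/12)$;*

*(iii) $V(\theta')\le9\Gamma^2t^4$ for every $\theta'\in U(\theta,t/8)$.*

*Proof.* For a set $S$ of positive weight, let $\bar Q_S$ be the mixture of the $P_\theta$ under $p_\star$ conditioned on $S$. Average the equality in (3) over $S$, and use $Q\ge p_\star(S)\bar Q_S$. This gives

$$I\le\mathbb E\big[D(P_\theta\|\bar Q_S)\,\big|\,\theta\in S\big]-\log p_\star(S).$$

The average divergence can only grow if $\bar Q_S$ is replaced by another density. When $S$ is a ball, use the density at its center. Then (6) gives the first claim.

Now fix $\theta'\in U(\theta,t/8)$. Partition the shell $U(\theta,2t)\setminus U(\theta,t)$ into at most $e^{t^2/16}$ pieces $S$, each inside a ball of radius $t/(8\sqrt\Gamma)$. Each piece has $e^Ip_\star(S)\le e^{t^2/64}$.

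Since $h^2$ is convex, every mixture of single-sample densities from $S$ is within distance $t/8$ of the center of that ball. It is therefore at distance at least $5t/8$ from $f_{\theta'}$. The successive conditional densities of $\bar Q_S$ are such mixtures. Integrating out one sample at a time, with $\int\sqrt{ff'}=1-h^2/2$, gives

$$\mathbb E_{\theta'}\sqrt{\bar Q_S/P_{\theta'}}\le e^{-25t^2/128}.$$

Let $Q_t$ be the unnormalized part of $Q$ coming from outside $U(\theta,t)$. Sum over the pieces, and over the shells with inner radii $t,2t,4t,\dots$, to obtain

$$\mathbb E_{\theta'}\sqrt{e^IQ_t/P_{\theta'}}\le\sum_{j\ge0}e^{-4^jt^2/8}\le2e^{-t^2/8}<\tfrac12.\tag{7}$$

Put $\xi=\imath_{\theta'}-I$. Splitting $Q$ into its near and far parts gives

$$\mathbb E_{\theta'}e^{-\xi/2}\le\sqrt{e^Ip_\star(U(\theta,t))}+\tfrac12.\tag{8}$$

By (3), $\mathbb E_{\theta'}\xi\le0$, so the left side is at least $1$. Taking $t=t_0$ and $\theta'=\theta$ proves (i).

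Next keep only the part of $Q$ coming from $U(\theta,t_0)$. By (i), (6) and the convexity of $1/x$,

$$\mathbb E_{\theta'}e^{\xi}\le4\exp\big(\Gamma(t_0+\rho(\theta,\theta'))^2\big).\tag{9}$$

For $\theta'=\theta$, the posterior probability in (ii) is $(e^IQ_t/P_\theta)\,e^\xi$. Bound it by its cube root, and apply Hölder's inequality with (7) and (9). This proves (ii).

Finally, (8) and (9) give $\mathbb E_{\theta'}e^{|\xi|/2}\le4e^{\Gamma t^2}$. So $|\xi|$ exceeds $2\Gamma t^2+2\log4+s$ with probability at most $e^{-s/2}$. Its $L^2$ norm is then at most $2\Gamma t^2+2\log4+\sqrt8\le3\Gamma t^2$, which proves (iii). ∎

### Moment coordinates

From now on the model is (1). Let $A=\max_B|z|$ and $M_G=f_G/\varphi$, so that

$$e^{-A|x|-A^2/2}\le M_G(x)\le e^{A|x|}.\tag{10}$$

Give $\Theta$ the weak topology, in which it is compact. By (10) and dominated convergence, an optimal prior exists and $D(P_G\|Q)$ is continuous in $G$. Thus every point in the support of $p_\star$ is selected. Assumption (5) holds with $\Gamma$ depending only on $B$, by Appendix A.

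The letter $c$ denotes large constants, depending only on $B$ and on fixed parameters. We write

$$a\lessapprox b\quad\text{for}\quad a\le m^{o(1)}\,b,$$

where $o(1)$ is uniform over optimal priors and over all mixing measures involved.

Let $\mu_\alpha(\nu)=\int z^\alpha d\nu$. Let $H_\alpha$ be the Hermite polynomials, with $\int H_\alpha^2\varphi=\alpha!$. Then $M_G=\sum_\alpha\mu_\alpha(G)H_\alpha/\alpha!$ and $\int H_\alpha f_G=\mu_\alpha(G)$. Hypercontractivity [23] gives

$$\|H_\alpha\|_{L^q(\varphi)}\le(q-1)^{|\alpha|/2}\sqrt{\alpha!},\qquad q\ge2 .$$

Fix $G$, and write $\|\cdot\|_p$ for the norm of $L^p(f_G)$, with $\|\cdot\|=\|\cdot\|_2$. By (10) and Cauchy–Schwarz, for fixed $p\ge2$ and $\alpha\ne0$,

$$\|H_\alpha\|_p+\|H_\alpha/M_G\|_p\le c^{|\alpha|}\sqrt{\alpha!}.\tag{11}$$

Represent another mixture $G'$, with $\nu=G'-G$, by the function

$$y(G')=\sqrt m\,\Big(\frac{f_{G'}}{f_G}-1\Big)=\sqrt m\sum_{\alpha\ne0}\frac{\mu_\alpha(\nu)}{\alpha!}\frac{H_\alpha}{M_G}.\tag{12}$$

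Setting $L_\alpha=\sqrt{m/\alpha!}$, we have

$$\sup_\alpha c^{-|\alpha|}L_\alpha|\mu_\alpha(\nu)|\le\rho(G,G')\le\|y(G')\|\le\|y(G')\|_p\le\sum_\alpha c^{|\alpha|}L_\alpha|\mu_\alpha(\nu)|.\tag{13}$$

The first inequality is Cauchy–Schwarz applied to $\int H_\alpha(\sqrt{f_{G'}}+\sqrt{f_G})(\sqrt{f_{G'}}-\sqrt{f_G})$. The second is $h^2\le\chi^2$, and the last follows from (11).

Thus $L_\alpha$ plays the role of the Fisher length of the moment $\mu_\alpha$. For $|\alpha|=O(r)$, Stirling's formula gives

$$c^{|\alpha|}=m^{o(1)},\qquad L_\alpha=m^{(1-|\alpha|/r)/2+o(1)}.\tag{14}$$

Since $|\mu_\alpha(\nu)|\le2A^{|\alpha|}$, the terms of (13) with $|\alpha|>\lambda r$ have sum $\lessapprox m^{(1-\lambda)/2}$, for fixed $\lambda>0$. Taking $\lambda=3$ gives

$$\|y(G')\|_p\lessapprox\rho(G,G')+m^{-1}\le\|y(G')\|+m^{-1}.\tag{15}$$

### Counting cells

Let $I_0=r^d\log m/(2(d+1)!)$. For fixed $0\le\beta<1$, summing (14) gives

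$$\sum_{1\le|\alpha|\le3r}\log^+\!\big(m^{-\beta/2}L_\alpha\big)=(1-\beta)^{d+1}I_0+o(I_0).\tag{16}$$

This is unchanged if each $L_\alpha$ is multiplied by $m^{o(1)}$.

Divide $\Theta$ into cells by a cubic grid in the coordinates $L_\alpha\mu_\alpha(G)$, $1\le|\alpha|\le3r$. By (13), some mesh $m^{-o(1)}$ makes every cell have $\rho$-diameter at most $1$. By (16) there are at most $e^{I_0+o(I_0)}$ cells, and each has weight at most $e^{\Gamma-I}$. Hence $I\le I_0+o(I_0)$.

The same covering shows that $t_0=(\log m)^{d+1}$ is admissible at every $G$, for large $m$. Proposition 4 then gives

$$V(G)\lessapprox1,\qquad\mathbb E_G\,\Pi\{G':\rho(G,G')>3\sqrt\Gamma\,t_0\}\le3e^{-t_0^2/3}.\tag{17}$$

For the lower bound on $I$, let $G_1$ be uniform on a cube inside $B$. Its orthonormal Legendre polynomials $\psi$ of degree at most $r$ have coefficient sums, and sup norms on the cube, at most $c^r$. Let $\mathcal L$ be a linear functional on these polynomials, with $\mathcal L(1)=0$. If $|\mathcal L(z^\alpha)|\le c^{-r}$ for a large enough $c$, then

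$$G=\Big(1+\sum_\psi\mathcal L(\psi)\psi\Big)G_1$$

is a probability measure, with $\mu_\alpha(G-G_1)=\mathcal L(z^\alpha)$ for $|\alpha|\le r$.

So the moments of degree at most $r$ fill a box of side $m^{-o(1)}$. By (13) and (14), a grid in this box gives $e^{I_0-o(I_0)}$ mixtures at mutual distance greater than $2t_0$. Their $t_0$-balls are disjoint, and each has weight at least $e^{-I}/4$. Therefore $I\sim I_0$.

Now count the cells met by mixtures with at most $k=\lfloor(1-\epsilon)r^d/(d+1)!\rfloor$ components. Group the cells into blocks, with $\lceil m^{\beta/2}\rceil$ cells along each side. By (16), the logarithm of the number of blocks is at most $(1-\beta)^{d+1}I_0+o(I_0)$.

Within a block, the cell of a mixture is determined by the signs of $m^{\beta/2+o(1)}$ polynomials. These have degree at most $3r+1$ in the $(d+1)k$ weights and coordinates of the means. By Warren's theorem [24], $s$ real polynomials of degree at most $u$ in $n$ variables take at most $(50us)^n$ sign patterns, zeros included. So the logarithm of the total number of cells met is at most

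$$\big[(1-\beta)^{d+1}+(1-\epsilon)(d+1)\beta+o(1)\big]\,I_0 .$$

For small fixed $\beta>0$, the limit of the bracket is less than $1$. Each cell has weight at most $e^{\Gamma-I}$, and this proves Theorem 1(b).

### Expansion around a selected mixture

Fix a selected $G$, and let $\mathcal K=y(\Theta)$. This is a convex set of mean-zero functions in $L^2(f_G)$. It contains $0$ and is closed under averaging.

**Lemma 5.** *For large $m$ there are a number $1\le\kappa\le m^{o(1)}$, a random element $Y\in\mathcal K$ with mean $\bar Y$, and a mean-zero function $g\in L^2(f_G)$, such that*

$$\|Y\|\le\kappa,\qquad\|g-\bar Y\|\le\kappa\,m^{-1/2},$$

*and every $v\in\mathcal K$ with $\|v\|\le1$ satisfies*

$$\tfrac9{10}\|v\|^2\le2\langle g,v\rangle+\mathbb E\langle Y,v\rangle^2+\kappa\|v\|_3^3.\tag{18}$$

*Proof.* Draw the data from $P_G$, and draw $G'$ from the posterior given $X_3,\dots,X_m$ only. Put $Y_0=y(G')$. Let $Y=Y_0$ when $\rho(G,G')\le3\sqrt\Gamma\,t_0$, and $Y=0$ otherwise.

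By (10), the full posterior has density at least $e^{-2A(|X_1|+|X_2|)-A^2}$ with respect to this partial posterior. That bound is independent of $X_3,\dots,X_m$, so the tail estimate in (17) holds for $G'$ up to a constant factor. We always have $\|Y_0\|_p\le c\sqrt m$. Together with (15), this gives, for fixed $p$ and $q$,

$$\|Y\|_p\lessapprox1,\qquad\mathbb E\|Y_0\|_p^q\lessapprox1,\qquad\mathbb E\|Y_0-Y\|^2\le m^{-10}.$$

Let $\Lambda=\log(Q/P_G)$, and write $\mathbb E'$ for the average over $G'$ at fixed data. By Bayes' rule, $\Lambda$ is a function of $X_3,\dots,X_m$ plus $\log(1+w)$, where

$$w=a_1+a_2+b,\qquad a_i=m^{-1/2}\,\mathbb E'Y_0(X_i),\qquad b=m^{-1}\,\mathbb E'[Y_0(X_1)Y_0(X_2)].$$

In every fixed $L^q(P_G)$, the norms of $a_i$ and $b$ are $\lessapprox m^{-1/2}$ and $\lessapprox m^{-1}$ respectively. The norm of $1/(1+w)$ is bounded, by (10). Since $|\log(1+w)-w+w^2/2|\le|w|^3/\min(1,1+w)$, we obtain

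$$\log(1+w)=a_1+a_2+b-\tfrac12(a_1+a_2)^2+\mathcal R,\qquad\|\mathcal R\|_{L^2(P_G)}\lessapprox m^{-3/2}.\tag{19}$$

Define $g(x)=\sqrt m\,(\mathbb E[\Lambda\mid X_1=x]-\mathbb E\Lambda)$. Then (19) gives $\|g-\bar Y\|\lessapprox m^{-1/2}$.

When $\Lambda$ is paired with $v(X_1)v(X_2)$, only the terms $b-a_1a_2+\mathcal R$ survive. The contribution of $-a_1a_2$ is minus the mean of a square. Hence

$$(m-1)\,\mathbb E[v(X_1)v(X_2)\Lambda]\le\mathbb E\langle Y,v\rangle^2+o(1)\|v\|^2.\tag{20}$$

Now let $v=y(G'')$ and $u=v/\sqrt m$. Since $G$ is selected, $D(P_{G''}\|Q)\le D(P_G\|Q)$. This rearranges to

$$m\,D(f_{G''}\|f_G)\le\mathbb E\Big[\Lambda\Big(\prod_{i=1}^m(1+u(X_i))-1\Big)\Big].$$

The left side is at least $\frac12\|v\|^2-\frac16\|v\|_3^3$, because $(1+u)\log(1+u)\ge u+u^2/2-u^3/6$.

Expand the product on the right. Its linear terms contribute $\langle g,v\rangle$, and its quadratic terms contribute half the left side of (20). The sum of the remaining terms has mean zero and second moment $\sum_{j\ge3}\binom mj\|u\|^{2j}\le\|v\|^6$. So it contributes at most $\sqrt{V(G)}\,\|v\|^3$. By (17), this proves (18). ∎

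Let $T$ be a flat face at $G$, and let $v\in T$. Add the inequalities (18) for $tv$ and $-tv$, and let $t\to0$. The result is

$$\tfrac9{10}\|v\|^2\le\mathbb E\langle Y,v\rangle^2 .$$

By (11), (12) and (14), every element of $\mathcal K$ is within $o(1)$ of the span of the $H_\alpha/M_G$ with $|\alpha|\le(1+\epsilon)r$. So no unit vector of $T$ is orthogonal to this span. Using the face supplied by the weights, we conclude that

$$N(G)\le1+\#\{\alpha:|\alpha|\le(1+\epsilon)r\}.$$

Since $\epsilon$ is arbitrary, this proves the first bound of Theorem 1(a).

### The factor of one half

So far we have varied only the weights. For $d=1$ we must also account for the means, and moving them does not follow a flat face. We argue by contradiction. Too many components force the gradient $g$ to be tiny. A tiny gradient makes the model, near $G$, wide in some directions and very thin in all others. But successive widths of a moment space cannot have such a gap.

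Translate so that $B=[-A,A]$. Suppose that $G$ is selected and

$$N(G)\ge(\tfrac12+\epsilon)\,r+1,\qquad0<\epsilon<\tfrac14 .$$

Set $\eta=m^{-\epsilon/2}$ and $\tau=m^{-\epsilon/8}$.

*The gradient is small.* Applying (18) to $tv$ and letting $t\downarrow0$ shows that $\langle g,v\rangle\ge0$ on $\mathcal K$. Therefore

$$\gamma(z)=\langle g,y(\delta_z)\rangle=\sqrt m\int g(x)\varphi(x-z)\,dx$$

is nonnegative on $B$. Also $\int\gamma\,dG=\langle g,y(G)\rangle=0$. So $\gamma$ vanishes on the support of $G$, doubly at interior points. It has at least $n=\lfloor(1+2\epsilon)r\rfloor$ zeros in $B$, counted with multiplicity.

Differentiating $n$ times inserts $H_n(x-z)$ into the integral. Cauchy–Schwarz, (10) and hypercontractivity then give $|\gamma^{(n)}|\le c^n\sqrt{m\,n!}\,\|g\|$ on $B$. By the remainder formula for interpolation,

$$\sup_B\gamma\le\frac{(2A)^n}{n!}\sup_B|\gamma^{(n)}|\lessapprox L_n\lessapprox\eta^2 .$$

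The same bound holds for $\langle g,y(G')\rangle=\int\gamma\,dG'$. Since $\bar Y\in\mathcal K$ and $g$ is close to $\bar Y$, we obtain

$$0\le\langle g,v\rangle\lessapprox\eta^2\quad\text{for all }v\in\mathcal K,\qquad\|\bar Y\|\lessapprox\eta.\tag{21}$$

*The model is locally a thin slab.* Define $\Sigma v=\mathbb E[\langle Y,v\rangle Y]$. Let $W$ be the span of the eigenvectors of $\Sigma$ with eigenvalue above $\frac12$. We claim that

$$w+\tfrac12\bar Y\in\mathcal K\qquad\text{whenever }w\in W\text{ and }\|w\|\le1/(4\kappa).\tag{22}$$

Indeed $w=\Sigma a$ with $\|a\|\le2\|w\|$, and so $w+\frac12\bar Y=\mathbb E[(\frac12+\langle a,Y\rangle)Y]$. The scalar factor lies in $[0,1]$, so this is an average of elements of $\mathcal K$.

Next take $v\in\mathcal K$ with $\|v\|\lessapprox\tau$, and let $w$ be its projection on $W$. By (22) and convexity,

$$v'=\tfrac12(v-w)+\tfrac14\bar Y\in\mathcal K .$$

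Since $v-w$ is orthogonal to $W$, we have $\langle v',\Sigma v'\rangle^{1/2}\le\|v'\|/\sqrt2+\kappa\|\bar Y\|$. Hence

$$\mathbb E\langle Y,v'\rangle^2\le\tfrac34\|v'\|^2+3\kappa^2\|\bar Y\|^2 .$$

Also $\|v'\|\lessapprox\tau$, so (15) gives $\kappa\|v'\|_3^3\le o(1)\|v'\|^2+m^{-2}$. Inserting these bounds and (21) into (18) yields $\|v'\|\lessapprox\eta$. Thus

$$\operatorname{dist}(v,W)\lessapprox\eta\qquad\text{whenever }v\in\mathcal K\text{ and }\|v\|\lessapprox\tau.\tag{23}$$

*Moment spaces have no gap.* Let $J=\lfloor(1+\epsilon)r\rfloor$. Since $N(G)>J/2+1$, the first $J$ moments of $G$ lie in the interior of the moment space of $B$. We use two classical facts about such points.

First, for $1\le j\le J$, consider the probability measures on $B$ whose moments of order below $j$ agree with those of $G$. The $j$-th moment is maximized and minimized by the principal representations $G_j^+$ and $G_j^-$ [25]. The measure $G_j^\pm$ is carried by the roots of a polynomial $q_j^\pm$ of degree $j$. This polynomial has leading coefficient $\mp1$, has all its roots in $B$, and is nonnegative on $B$. Put

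$$\Delta_j^\pm=|\mu_j(G_j^\pm-G)|=\int q_j^\pm\,dG,\qquad\Delta_j=\Delta_j^++\Delta_j^- .$$

Second, Skibinsky's formula for the range of the next moment [26] states that

$$\Delta_{j+1}=2A\,\Delta_j^+\Delta_j^-/\Delta_j\ \ge\ A\min(\Delta_j^+,\Delta_j^-).\tag{24}$$

We have $L_1\Delta_1=2A\sqrt m$, while $L_J\Delta_J\le2A^JL_J\lessapprox\eta$. So there is $j<J$ with

$$L_j\Delta_j\ge\tau>L_{j+1}\Delta_{j+1}.\tag{25}$$

Let $\Delta$ be the larger of $\Delta_j^\pm$, and let $G'$ and $q'$ be the corresponding measure and polynomial. The moments of $\nu=G'-G$ vanish below order $j$, and $|\mu_j(\nu)|=\Delta$.

For $i\ge j$, divide $z^i$ by $q'$. The remainder integrates to zero against $\nu$. Up to sign, the quotient is a divided difference of $z^i$ at nodes in $B$, so it is bounded on $B$ by $(1+A)^i$. Since $q'$ vanishes on the support of $G'$, we get $|\mu_i(\nu)|\le(1+A)^i\Delta$.

By (13) and $i!\ge j!\,(i-j)!$, it follows that $\|y(G')\|\lessapprox L_j\Delta$. As $2L_j\Delta\ge\tau$, the vector

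$$v=\frac{\tau}{2L_j\Delta}\,y(G')$$

belongs to $\mathcal K$, and $\|v\|\lessapprox\tau$. Let $w$ be its projection on $W$.

Now choose either sign. Write $q_j^\pm=\sum_iq_iz^i$, and set $e=(j!)^{-1/2}\sum_iq_iH_i$. All roots lie in $B$, so $\sum_i|q_i|\le(1+A)^j$, and (11) gives $\|e\|\lessapprox1$. For every mixing measure $G''$,

$$\langle e,y(G'')\rangle=L_j\int q_j^\pm\,d(G''-G)\ge-L_j\Delta_j^\pm.\tag{26}$$

The equality here shows that $|\langle e,v\rangle|=\tau/2$. By (23), $|\langle e,w\rangle|\ge\tau/4$ for large $m$, while $\|w\|\lessapprox\tau$.

Rescale $w$ to norm $1/(4\kappa)$, reversing its direction if necessary. This gives $w'\in W$ with $\langle e,w'\rangle\le-m^{-o(1)}$. By (22), $w'+\frac12\bar Y\in\mathcal K$. So (26) and (21) imply

$$L_j\Delta_j^\pm\ge m^{-o(1)} .$$

This holds for both signs. Since $L_{j+1}=L_j/\sqrt{j+1}$, (24) gives $L_{j+1}\Delta_{j+1}\ge m^{-o(1)}$, which contradicts (25) for large $m$. This completes the proof of Theorem 1. ∎

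For $d=1$ we now have $N\sim r/2$ and $I\sim\frac14r\log m$. Since $\log m\sim r\log r$, the law (2) follows.

## 4 Extensions

### Data from a fixed mixture

The radius $t_0$ in Proposition 4 depends only on the geometry near one point. To prove Theorem 2(a), we show that it is bounded at a finite mixture. Constants in this argument depend on $N_0$.

Let $\nu=G-G_0$ and $h=h(f_G,f_{G_0})$. By (13), the moments of $\nu$ of degree at most $2N_0$ are bounded by $ch$.

Project onto any unit vector, with coordinate $s\in[-A,A]$. Let $\omega(s)$ be monic of degree $N_0$, with the projected atoms of $G_0$ as its roots, repeated if necessary. Write $s^j=q+\omega^2b$, with $\deg q<2N_0$. Newton's interpolation formula bounds the coefficients of $q$, and the values of $b$ on $[-A,A]$, by $c^j$. Since $\omega$ vanishes on the projected support of $G_0$,

$$\Big|\int s^j\,d\nu\Big|\le\Big|\int q\,d\nu\Big|+c^j\int\omega^2\,d\nu\le c^jh .$$

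Polarization costs a factor of at most $e^j$. So $|\mu_\alpha(\nu)|\le c^{|\alpha|}h$ for every $\alpha$.

The ball $U(G_0,2t)$ therefore lies in the box

$$L_\alpha|\mu_\alpha(\nu)|\le t\,c^{|\alpha|}/\sqrt{\alpha!}.$$

This box is $t$ times a fixed compact set, for the weighted $\ell^1$ norm on the right of (13). Hence $U(G_0,2t)$ is covered by a bounded number of balls of radius $t/(8\sqrt\Gamma)$, uniformly in $m$ and $t$. So a constant $t_0$ is admissible at $G_0$.

For $t\ge t_0$, Proposition 4(ii) gives $\mathbb E\,\Pi\{\rho(G,G_0)>t\}\le ce^{-t^2/12}$. Integrating this gives the Hellinger bound. By Proposition 4(iii) and (4), a selected mixture within distance $t$ of $G_0$ has

$$N\le1+18\,\Gamma^2(8t)^4 .$$

The posterior is carried by selected mixtures, so this proves Theorem 2(a).

For (b) we use the classical lower bound argument for cubature rules. Let $k=\lfloor(1-\epsilon)r/2\rfloor$, with $0<\epsilon<1$. If $N(G)<\binom{k+d}d$, some nonzero polynomial $\omega$ of degree at most $k$ vanishes on the support of $G$. Normalize it in $L^2$ of the cube, so that its coefficients are at most $c^k$. By (13) and (14),

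$$c^{-1}\le\int\omega^2\,d(G_0-G)\lessapprox m^{-\epsilon/2}\rho(G,G_0).$$

By (17), such $G$ have vanishing posterior probability. Since $\epsilon$ is arbitrary, this completes the proof of Theorem 2. ∎

### Other kernels

Inequality (4) used only identifiability. So it holds for any identifiable mixture model with an optimal prior and finite capacity, without any smoothness assumption.

It can be combined with the minimax pointwise regret $\mathcal S=\log\int\sup_GP_G$, when this is defined and finite. Under the joint law of $G\sim p_\star$ and the data, Markov's inequality gives

$$\mathbb P(\imath_G>t)\le e^{\mathcal S-t},\qquad\mathbb P(\imath_G<-t)\le e^{-t}.$$

Thus $\mathbb E\,\imath_G^2\le(\mathcal S+1)^2+3$, and

$$\int N\,dp_\star\le2(\mathcal S+1)^2+7 .$$

Whenever the regret is polylogarithmic in $m$, so is the mean number of selected components.

### Gaussian noise

The models emphasized in [2, 3] observe $X=\theta+\sigma Z$, with $Z$ standard normal and $\theta$ in a compact set $\Theta\subset\mathbb R^n$. Suppose first that $\Theta$ is convex, and let $k(\theta)$ be the dimension of the smallest face containing $\theta$. Direct differentiation gives

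$$\nabla^2_\theta D(P_\theta\|Q)=\sigma^{-2}\,\mathrm{Id}-\sigma^{-4}\,\mathbb E_\theta\,C(X),$$

where $C(X)$ is the posterior covariance. At a selected point, $\mathbb E_\theta\,C(X)$ is therefore at least $\sigma^2$ in every unit direction along that face.

Suppose every point of $\Theta$ is at distance less than $\sigma$ from some $j$-dimensional affine subspace. Every direction orthogonal to that subspace has posterior variance below $\sigma^2$. So $k(\theta)\le j$ at every selected point, however large $n$ is.

Taking traces and averaging instead gives

$$\int k\,dp_\star\le\sigma^{-2}\,\mathbb E\operatorname{tr}C(X)\le\frac{dI}{d\log(1/\sigma)},$$

where the derivative is the lower right one. The middle expression is the derivative of the mutual information at fixed prior [27], and re-optimizing the prior can only increase the right derivative. Thus the mean face dimension is bounded by the slope used to define effective dimension in [3].

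Without convexity, curvature enters. Suppose $\Theta$ contains a $k$-dimensional $C^2$ submanifold around a selected $\theta$. Let $\vec H$ be the trace of its second fundamental form, and let $Z_T$ be the tangential part of $Z$. The Laplacian of $D(P_\theta\|Q)$ along this submanifold is

$$\sigma^{-2}\Big(k+\mathbb E_\theta\big[(|Z_T|^2-k+\sigma\vec H\cdot Z)\,\imath_\theta\big]\Big),$$

and it is at most zero. Cauchy–Schwarz gives the counterpart of Theorem 3:

$$k^2\le\big(2k+\sigma^2|\vec H|^2\big)\,V(\theta).$$

## 5 Conclusion

For Gaussian mixtures on a bounded interval, maximizing information selects finite models whose number of parameters matches, to leading order, the number of measurable moments. This confirms the proposal of [1, 2] in a model with infinitely many irrelevant directions. The selection is also local. Near a finite mixture only boundedly many directions are measurable, and the posterior uses boundedly many components on average.

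Some questions remain open. For $d\ge2$, the two constants in Theorem 1 differ by a factor $d+1$, which is the number of parameters per component. Our argument for closing this gap uses the moment theory of an interval. Theorem 2(a) bounds the posterior number of components, but does not show that it converges to $N(G_0)$. Nor have we counted the atoms of $p_\star$ itself, so we do not know whether the exponent $3/4$ survives when the number of relevant directions grows with $m$.

## Appendix A: Jia, Polyanskiy and Wu

The comparison of Kullback–Leibler and $\chi^2$ divergences with Hellinger distance, for Gaussian mixtures with bounded means, is due to [19]. We include a short proof of the form (5).

Let $w=f_{G'}/f_G$. The function $\log w$ is $2A$-Lipschitz, because $\nabla\log M_G$ and $\nabla\log M_{G'}$ take values in $B$. By (10), $w$ is bounded on $B$.

Fix $z\in B$, and write a sample from $\varphi(\cdot-z)$ in polar coordinates about $z$. Its radius $R$ is independent of its direction, and has a log-concave density. So, given $R\in(a,b)$, the variable $R-a$ is stochastically smaller than $R$.

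On each ray, $\{w>4\}$ is a union of disjoint intervals. On such an interval $(a,b)$ we have $w\le\max(4,w(z))\,e^{2A(R-a)}$. The conditional mean of $w$ on each interval is therefore at most a constant $c$. Summing over intervals, and averaging over directions and over $z\sim G'$, gives

$$\int_{w>4}w\,f_{G'}\le c\int_{w>4}f_{G'}\le4c\,h^2(f_{G'},f_G).$$

The last step uses $w\le4(\sqrt w-1)^2$ for $w\ge4$. On $\{w\le4\}$ we have $(w-1)^2\le9(\sqrt w-1)^2$. Hence (5) holds with $\Gamma=9+4c$. ∎
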